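# How Finely Can a Robust Factorization Be Divided? Sharp Thresholds for Principal Component Pursuit on Random Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods for robust matrix factorization assume that a random block of a solvable problem is itself solvable. We determine how wide the block must be when the solver is principal component pursuit. For a rank-$r$ matrix with bounded coherence and a constant fraction of random outliers, the best general guarantee asks for about $r^2$ columns, while about $r$ columns already span the column space. We show that there are two thresholds in between: exact recovery requires about $r^{3/2}$ columns, and small relative error requires about $r^{4/3}$. Our upper and lower bounds match in the rank, coherence, outlier density and aspect ratio. The upper bounds do not involve the condition number, and the lower bounds hold for every regularization parameter. The analysis rests on a sharp law for the loss of joint incoherence under column sampling. One consequence is that some $n\times n$ matrices of rank about $n^{2/3}$ are recovered exactly as a whole, although neither half of a random column split is.

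## 1 Introduction

A common way to scale up an expensive estimator is to run it on random pieces of the data and merge the answers. The computational gain grows with the number of pieces. That number is limited by statistics, since each piece must retain whatever structure made the estimator succeed.

In this paper we find the limit for robust matrix factorization (RMF), the task of separating a low-rank matrix from sparse outliers. Principal component pursuit (PCP) solves this task for ranks nearly linear in the dimension [3]. It requires the singular subspaces to be spread over the coordinates. It also requires *joint incoherence*, meaning that the polar factor $UV^\top$ has small entries. Chen [4] showed that the second condition can be dropped for matrix completion, but not for polynomial-time RMF if planted clique is hard.

The Divide-Factor-Combine (DFC) framework of Mackey, Talwalkar and Jordan [13] runs PCP on random blocks of $l$ columns. Their Conservation of Incoherence lemma transfers subspace incoherence to a block almost without loss, but it gives up a factor of $r$ in the squared joint incoherence. As a result, their RMF guarantee needs $\min(m,l)\gtrsim\mu^2r^2\log^2\bar n$, which is quadratic in the rank where the base guarantee is linear. We ask how much of this loss is real.

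Later work obtains narrower blocks under other assumptions. Rahmani and Atia [16] need nearly linearly many columns when the column space is uniformly random. Cai, Hamm, Huang and Needell [2] need nearly linearly many with a nonconvex base algorithm, whose theory allows an outlier fraction of order $1/(\mu r)$. The $\ell_1$ filtering method [12] applies the PCP guarantee to a seed matrix of nearly linear size, which presumes that the seed inherits joint incoherence. For general incoherent matrices with a constant outlier fraction, we know of no improvement on the quadratic bound and no lower bound beyond the width needed to preserve the rank.

We show that exactly part of the loss is real. Up to logarithms, joint incoherence is conserved only at width $r^2$. PCP nevertheless remains exact down to width $r^{3/2}$ and accurate down to width $r^{4/3}$. None of these exponents can be improved.

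Sec. 2 describes the setting, and Sec. 3 gives our assumptions and a simplified form of the results. Secs. 4 and 5 state the guarantees and the matching lower bounds, and Sec. 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. If $A$ has compact SVD $U_A\Sigma_AV_A^\top$, then $\operatorname{pol}(A)=U_AV_A^\top$ and $|A|=(A^\top A)^{1/2}$. The submatrix of columns indexed by $J$ is $A_J$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ hide universal constants, and $c_0,c_1,\dots$ are positive universal constants. Finally,
$$\bar n=\max(m,n)\ge3,\qquad l_{\min}=\min(m,l),\qquad l_{\max}=\max(m,l).$$

## 2 Robust Factorization by Blocks

### 2.1 Noisy Robust Matrix Factorization

We observe $M\in\mathbb R^{m\times n}$ with $\|M-L-S\|_F\le\Delta$, where $L=U\Sigma V^\top$ has rank $r$. The outlier matrix $S$ vanishes outside a random set $\Omega$ that contains each location independently with probability $\rho$. The values of $S$ are arbitrary and may depend on all the randomness in the problem.

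### 2.2 Divide-Factor-Combine

The algorithm DFC-Proj of [13] has three steps.

- **(D step)** Partition the columns uniformly at random into $t$ blocks of width $l=n/t$.
- **(F step)** On each block $J$, let $\hat C$ be the first component of a solution of the PCP program [3, 19]
$$\min_{X,X'}\ \|X\|_*+\lambda\|X'\|_1\quad\text{subject to}\quad\|M_J-X-X'\|_F\le\Delta. \tag{1}$$
- **(C step)** Return the projection $\hat L$ of $[\hat C_1,\dots,\hat C_t]$ onto the column space of $\hat C_1$.

The first block of $\hat L$ is $\hat C_1$ itself, so any error in that subproblem reaches the output. We therefore study a single block. Throughout, $J$ is a uniformly random set of $l$ columns, independent of $\Omega$, and $C=L_J$. For $\Delta=0$ we define the worst-case relative error
$$\operatorname{err}(\lambda)=\sup\ \|\hat C-C\|_*/\|C\|_*,$$
where the supremum runs over all $S$ vanishing outside $\Omega$ and all solutions of (1).

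## 3 Roadmap of the Analysis

### 3.1 Assumptions

We use the same notion of coherence as [13].

**Definition (Coherence).** For $L=U\Sigma V^\top\in\mathbb R^{m\times n}$ of rank $r$, let
$$\mu_0(L)=\max\Big\{\frac mr\max_i\|U^\top e_i\|^2,\ \frac nr\max_j\|V^\top e_j\|^2\Big\},\qquad\mu_1(L)=\sqrt{\frac{mn}r}\,\|UV^\top\|_\infty .$$
The matrix is *$(\mu,r)$-coherent* if $\mu_0(L)\le\mu$ and $\mu_1(L)^2\le\mu$.

All of our results concern $(\mu,r)$-coherent matrices in the range
$$l_{\min}\ge c_0\,\mu r\log^5\bar n,\qquad \frac{\log\bar n}{l_{\max}}\le\rho\le\frac18. \tag{A}$$
Up to logarithms, the first condition is needed merely for the block to have rank $r$. Our guarantees use the parameter
$$\lambda_0=c_1/\sqrt{\rho\,l_{\max}}.$$
Here $c_1$ is sufficiently small, and $c_0$ is then chosen sufficiently large.

### 3.2 Prototypical Bounds

**Prototype.** Fix $\mu=8$ and $\rho=1/8$. Let $l\le\min(m,n/2)$, and let $\bar n$ be polynomial in $r$. Within the range (A), the worst-case widths are as follows, up to constant factors.

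| Goal | Necessary and sufficient width |
|---|---|
| $\mu_1(C)=O(1)$ | $r^2\log r$ |
| PCP recovers $C$ exactly | $r^{3/2}\sqrt{\log r}$ |
| PCP recovers $C$ to a small constant relative error | $r^{4/3}$ |

A heuristic explains the last two exponents. Sampling perturbs the Gram matrix of $V$ by about $\sqrt{r/l}$. Now consider a change of unit nuclear norm that is constant on an $(m/r)\times(l/r)$ cell. The $\ell_1$ term of (1) charges about $\sqrt l/r$ for it.

The solution starts to move when the first-order effect of sampling exceeds this charge. This means $\sqrt{r/l}>\sqrt l/r$, or $l<r^{3/2}$. To move far, the solution must follow directions along which the nuclear norm is almost linear, and in those directions sampling acts only at second order. This requires $r/l>\sqrt l/r$, or $l<r^{4/3}$.

The proofs have three steps.

1. *Control the polar factor of the block.* An expansion that is uniform over all spectra gives the conservation law (Thm. 1) and exact recovery (Thm. 2).
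2. *Replace the polar factor when its entries are too large.* A surrogate with small entries certifies the nuclear norm to second order. An uncertainty principle converts this into an error bound (Thm. 3).
3. *Realize both effects.* Block-constant matrices built from Hadamard matrices exhibit the first-order effect (Thm. 5) and the second-order effect (Thm. 6).

## 4 Estimation Guarantees

In this section we assume (A). "With high probability" means with probability $1-O(\bar n^{-10})$.

### 4.1 Conservation of Joint Incoherence

The bound of [13] is $\mu_1(C)\lesssim\mu\sqrt r$ at every width. Our first theorem gives the rate at which the loss decays with $l$. Its proof is in App. B.

**Theorem 1 (Conservation of Joint Incoherence).** *With high probability, $C$ has rank $r$, $\mu_0(C)\le2\mu$, and*
$$\mu_1(C)\le\mu_1(L)+O\Big(\mu^{3/2}\,r\sqrt{\frac{\log\bar n}{l}}\Big).$$

### 4.2 Exact and Approximate Recovery

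PCP tolerates a larger $\mu_1$ on a larger block, so it succeeds well before joint incoherence is conserved. The next result is proved in App. C.

**Theorem 2 (Exact Recovery).** *Let $\lambda=\lambda_0$, and suppose that either $l=n$ or*
$$l\cdot l_{\min}\ge c_2\,\rho\,\mu^3r^3\log\bar n. \tag{2}$$
*With high probability, for every $S$ vanishing outside $\Omega$, every solution of (1) satisfies $\|\hat C-C\|_F\le8\sqrt{ml}\,\Delta$. In particular, $\hat C=C$ when $\Delta=0$.*

The case $l=n$ is a version of the guarantees in [3, 19], included for comparison. Below the width (2), the estimate can be inexact and still accurate, as we prove in App. D.

**Theorem 3 (Approximate Recovery).** *For $\Delta=0$,*
$$\mathbb E\min\{1,\operatorname{err}(\lambda_0)\}\lesssim\sqrt{\frac{\rho\,\mu^3r^4}{l^2\,l_{\min}}}+\log(2r)\sqrt{\frac{\mu r}{l}}.$$

Under (A) the second term is $O(\log^{-3/2}\bar n)$. The error therefore vanishes as soon as $l^2l_{\min}\gg\rho\mu^3r^4$.

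### 4.3 Consequences for Noisy RMF

Both guarantees survive the C step (App. E).

**Corollary 4 (DFC-RMF).** *Run DFC-Proj with $\lambda=\lambda_0$.*

*(i) Under (2), $\|\hat L-L\|_F\le20\sqrt{mn}\,\Delta$ with probability $1-O(\bar n^{-9})$.*

*(ii) If $\Delta=0$, the relative nuclear norm error of each block of $\hat L$ obeys the bound of Thm. 3, whether or not (2) holds.*

Part (i) is the error bound of [13], up to its constant, in the Bernoulli outlier model. For $l\le m$, the required width falls from order $\mu^2r^2\log^2\bar n$ to order
$$(\mu r)^{3/2}\sqrt{\rho\log\bar n}+\mu r\log^5\bar n .$$
This is nearly linear in $r$ when $\rho\lesssim1/(\mu r)$, which is the regime of [2].

## 5 Matching Lower Bounds

In this section we assume (A), $\Delta=0$ and $l\le n/2$. To avoid rounding, we take $m$, $n$ and $\mu\ge8$ to be powers of two, and $r$ to be twice a power of four. The matrices below are explicit and depend only on $m,n,\mu,r$.

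Our first lower bound, proved in App. G, matches Thms. 1 and 2.

**Theorem 5 (Failure of Exact Recovery).** *There is a $(\mu,r)$-coherent $L$ with condition number $3$ for which the following hold with probability $1-O(1/r)$.*

*(i) $\mu_1(C)\gtrsim\sqrt\mu+\mu^{3/2}r\sqrt{\log r/l}$.*

*(ii) If $l\cdot l_{\min}\le c_3\,\rho\,\mu^3r^3\log r$, then for every $\lambda>0$ and every $S$ with support exactly $\Omega$, no solution of (1) has $\hat C=C$.*

These bounds differ from the upper bounds only in having $\log r$ in place of $\log\bar n$. Our second lower bound, proved in App. H, matches the threshold of Thm. 3 with no logarithmic gap.

**Theorem 6 (Failure of Approximate Recovery).** *There is a $(\mu,r)$-coherent $L$ with condition number at most $4$ such that, if*
$$l^2\,l_{\min}\le c_4\,\rho\,\mu^3r^4,$$
*then $\inf_{\lambda>0}\operatorname{err}(\lambda)\ge c_5$ with probability $1-O(1/r)$.*

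The proof shows that every $\lambda$ either lets large outliers into the estimate or distorts an uncorrupted block by a constant relative amount.

**Remark (Two blocks).** Let $m=n$, $\mu=8$, $\rho=1/8$ and $r\le n/(16c_0\log^5n)$. Undivided PCP recovers any given $(\mu,r)$-coherent matrix with high probability. After a random split into just two blocks, the worst-case rank limit falls to order $n^{2/3}/\log^{1/3}n$ for exact recovery and to order $n^{3/4}$ for small relative error. Beyond these limits, the matrices above fail on both halves.

## 6 Conclusions

Dividing a robust factorization problem has a statistical cost that is polynomial in the rank. For PCP, exact recovery is governed by $l\,l_{\min}/(\rho\mu^3r^3)$ and approximate recovery by $l^2l_{\min}/(\rho\mu^3r^4)$.

Two questions remain. First, our lower bounds concern the PCP estimate and the combining steps that reproduce it. They do not exclude a different efficient method at nearly linear width, such as one that keeps only the estimated column space and refits. Second, we have located both thresholds but have not determined the exact order of the error between them.

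## Appendix A. Column Sampling

Put $x_j=\sqrt n\,V^\top e_j$ and $y_i=\sqrt m\,U^\top e_i$. Then
$$\tfrac1n\textstyle\sum_jx_jx_j^\top=I,\qquad\|x_j\|^2,\ \|y_i\|^2\le\mu r,\qquad\max_{i,j}|y_i^\top x_j|=\sqrt r\,\mu_1(L)\le\sqrt{\mu r}.$$
Let $X_J$ have columns $x_j$, $j\in J$, so that $C=n^{-1/2}U\Sigma X_J$. Define
$$E=l^{-1}X_JX_J^\top-I,\qquad\epsilon=\sqrt{\mu r\log\bar n/l}\le c_0^{-1/2}\log^{-2}\bar n.$$

**Lemma 7.** *(i) With high probability, $\|E\|_2\lesssim\epsilon$.*

*(ii) For each fixed $A$, $|\langle A,E\rangle|\lesssim\epsilon\|A\|_F$ with probability $1-O(\bar n^{-12})$.*

*(iii) $\mathbb E\,E^2\preceq(\mu r/l)I$.*

*Proof.* Part (i) is the matrix Chernoff bound for sampling without replacement [17], applied to summands of norm at most $\mu r$.

For (ii), $\langle A,E\rangle$ is a centered sample mean of the numbers $x_j^\top Ax_j$. These are bounded by $\mu r\|A\|_F$, and their mean square is at most $\mu r\cdot\frac1n\sum_j\|Ax_j\|^2=\mu r\|A\|_F^2$. Apply Bernstein's inequality, which is valid without replacement [6].

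For (iii), the matrices $A_j=x_jx_j^\top-I$ sum to zero. The expected product of two distinct draws is therefore $-\frac1{n(n-1)}\sum_jA_j^2\preceq0$. Also $\frac1n\sum_jA_j^2\preceq\mu rI$. ∎

In Apps. B–E we work on the event in (i), where $\|E\|_2\le1/2$. On this event $C$ has rank $r$ and the same column space as $L$. Its column leverage scores satisfy $x_j^\top(X_JX_J^\top)^{-1}x_j\le2\mu r/l$, so $\mu_0(C)\le2\mu$.

## Appendix B. Proof of Theorem 1: Conservation of Joint Incoherence

Since $CC^\top=(l/n)U\Sigma(I+E)\Sigma U^\top$, we have
$$\operatorname{pol}(C)=l^{-1/2}\,UF(E)X_J,\qquad F(E)=(\Sigma(I+E)\Sigma)^{-1/2}\Sigma. \tag{3}$$
We need an expansion of $F$ that is uniform in $\Sigma=\operatorname{diag}(\sigma_a)$. Bounds free of the condition number go back to Li [11] for the polar factor and to Mathias [14] for the square root, where a logarithm of the dimension also appears.

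**Lemma 8.** *Let $\mathcal T(E)_{ab}=\frac{\sigma_b}{\sigma_a+\sigma_b}E_{ab}$. For symmetric $E$ with $\|E\|_2\le1/2$,*
$$\|F(E)-I+\mathcal T(E)\|_2\lesssim\log^2(2r)\,\|E\|_2^2 .$$

*Proof.* Put $A_s=\Sigma(\Sigma^2+s^2I)^{-1}$ and $B_s=\Sigma A_s$. The formula $Q^{-1/2}=\frac2\pi\int_0^\infty(Q+s^2I)^{-1}ds$ and the Woodbury identity give
$$F(E)=I-\frac2\pi\int_0^\infty A_sE(I+B_sE)^{-1}B_s\,ds. \tag{4}$$
The linear term is $-\mathcal T(E)$, because
$$\frac2\pi\int_0^\infty\frac{\sigma_a\sigma_b^2\,ds}{(\sigma_a^2+s^2)(\sigma_b^2+s^2)}=\frac{\sigma_b}{\sigma_a+\sigma_b}.$$

Assume $E\neq0$. Fix unit vectors $x,y$, and set $E_0=E/(2\|E\|_2)$ and $f(w)=y^\top F(wE_0)x$. By (4), $f$ extends holomorphically to $|w|<2$. Since $\frac2\pi\int\|A_s\|_2\,ds\le\frac2\pi\int\operatorname{tr}A_s\,ds=r$, we have $|f|\le r+1$ on the unit disc. For real $w\in[-1,1]$, the matrix $F=F(wE_0)$ satisfies $F(I+wE_0)F^\top=I$, so $|f(w)|\le\sqrt2$.

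Let $p$ be the Taylor polynomial of $f$ of degree $d=\lceil\log_2(r+1)\rceil$. Cauchy's estimates give $|f-p|\le1$ for $|w|\le1/2$, so $|p|\le3$ on $[-1/2,1/2]$. Bernstein's growth bound for polynomials then gives $|p(w)|\le3(1+4|w|)^d$ for complex $w$. Hence $|f|\le10$ on $|w|\le1/(4d)$.

Cauchy's estimates on this smaller disc give $|f'(0)|\lesssim d$ and
$$|f(w)-f(0)-f'(0)w|\lesssim d^2|w|^2\qquad\text{for }|w|\le1/(8d).$$
The same inequality holds for real $w\in[1/(8d),1]$, since its left side is then $O(1+dw)$. Take $w=2\|E\|_2$. ∎

For fixed $i\le m$ and $j\le n$, we have $y_i^\top\mathcal T(E)x_j=\langle A,E\rangle$ for a deterministic $A$ with $\|A\|_F\le\|y_i\|\|x_j\|\le\mu r$. By Lemma 7(ii) and a union bound, all of these numbers are $O(\epsilon\mu r)$ with high probability. The remainder in Lemma 8 is $O(\epsilon^2\log^2(2r))=O(\epsilon)$ by (A). Thus (3) gives
$$\mu_1(C)=r^{-1/2}\max_{i,\ j\in J}|y_i^\top F(E)x_j|\le\mu_1(L)+O(\epsilon\mu\sqrt r).\qquad∎$$

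## Appendix C. Proof of Theorem 2: Exact Recovery

Condition on $J$. Let
$$\mathcal P_\perp H=(I-U_CU_C^\top)H(I-V_CV_C^\top),\qquad\mathcal P_TH=H-\mathcal P_\perp H,$$
and let $\mathcal P_\Omega$ keep the entries of the block that lie in $\Omega$. We first separate the role of the outliers from that of $\mu_1$. Gong, Lai and Ma [5] bound the empirical process below on the range of $\mathcal P_T$. We need it on all matrices.

**Lemma 9.** *If $C$ has rank $r$ and $\mu_0(C)\le2\mu$, then with high probability every $H\in\mathbb R^{m\times l}$ satisfies*
$$\|\mathcal P_\Omega H\|_1\le\tfrac14\|H\|_1+\tfrac1{4\lambda_0}\|\mathcal P_\perp H\|_* .$$

*Proof.* Let $\omega_{ij}$ be the indicators of $\Omega$, and define
$$\mathcal K=\Big\{H:\tfrac18\|H\|_1+\tfrac1{4\lambda_0}\|\mathcal P_\perp H\|_*\le1\Big\},\qquad\Theta=\sup_{H\in\mathcal K}\Big|\sum_{ij}(\omega_{ij}-\rho)|H_{ij}|\Big|.$$
Since $\rho\le1/8$, it suffices to show that $\Theta\le1$.

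Let $R_{ij}=\pm\omega_{ij}$ with independent uniform signs, and let $p=10\log\bar n$. Symmetrization and the contraction principle [10, Lem. 6.3 and Thm. 4.12] each cost a factor of two, so
$$\|\Theta\|_{L^p}\le4\Big\|\sup_{H\in\mathcal K}|\langle R,H\rangle|\Big\|_{L^p}\le4\Big\|\,8\|\mathcal P_TR\|_\infty+4\lambda_0\|R\|_2\Big\|_{L^p}.$$

Each entry of $\mathcal P_TR$ is subgaussian with variance proxy $\|\mathcal P_T(e_ie_j^\top)\|_F^2\le4\mu r/l_{\min}$. The $L^p$ norm of $\|\mathcal P_TR\|_\infty$ is therefore $O(\sqrt{p\mu r/l_{\min}})$. By [1, Cor. 3.12], applied to the symmetric dilation of $R$,
$$\mathbb P\big(\|R\|_2\ge3\sqrt{\rho l_{\max}}+u\big)\le(m+l)e^{-cu^2}$$
for a universal $c>0$. By (A), the $L^p$ norm of $\|R\|_2$ is then $O(\sqrt{\rho l_{\max}})$.

Hence $\|\Theta\|_{L^p}\lesssim c_0^{-1/2}+c_1$, and our choice of constants makes this norm at most $1/e$. Markov's inequality gives $\mathbb P(\Theta>1)\le e^{-p}$. ∎

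Write a solution of (1) as $(C+H,\ S_J-H+N)$. Feasibility gives $\|N\|_F\le2\Delta$. The pair $(C,S_J)$ is also feasible, and
$$\|S_J-H\|_1\ge\|S_J\|_1+\|H\|_1-2\|\mathcal P_\Omega H\|_1 .$$
Comparing objective values and using Lemma 9, we obtain
$$\|\hat C\|_*-\|C\|_*+\frac{\lambda_0}2\|H\|_1\le\frac12\|\mathcal P_\perp H\|_*+2\lambda_0\sqrt{ml}\,\Delta. \tag{5}$$
This inequality uses only (A).

By Thm. 1,
$$ml\,\|\operatorname{pol}(C)\|_\infty^2\lesssim\mu r+\mu^3r^3\log\bar n/l,$$
and the second term is absent when $l=n$. Since $ml\lambda_0^2=c_1^2l_{\min}/\rho$, the hypotheses give $\|\operatorname{pol}(C)\|_\infty\le\lambda_0/4$ when $c_0$ and $c_2$ are large. The subgradient inequality
$$\|\hat C\|_*\ge\|C\|_*+\langle\operatorname{pol}(C),H\rangle+\|\mathcal P_\perp H\|_*$$
and (5) now yield $\|H\|_F\le\|H\|_1\le8\sqrt{ml}\,\Delta$. ∎

## Appendix D. Proof of Theorem 3: Approximate Recovery

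### D.1 An Uncertainty Principle

The next lemma says that if $W$ has small entries and $H$ has small $\ell_1$ norm, then $W^\top H$ cannot be both large and nearly symmetric. Its eigenvalue step is an elementary case of Grothendieck's bound on the eigenvalues of nuclear operators. Its use of triangular truncation is in the spirit of Kahan [8].

**Lemma 10.** *Let $W,H\in\mathbb R^{m\times l}$ with $\operatorname{rank}W\le r$, and let $N=W^\top H$. Then*
$$\|N\|_*\le\sqrt r\,\|W\|_\infty\|H\|_1+\lceil\log_2(2r)\rceil\,\|N-N^\top\|_* .$$

*Proof.* Let $h_j$ be any positive upper bound on the $\ell_1$ norm of column $j$ of $H$. Then $|N_{ij}|\le\|W\|_\infty h_j$. Conjugating by $\operatorname{diag}(\sqrt{h_j})$ produces a matrix with entries at most $\|W\|_\infty\sqrt{h_ih_j}$, and hence with Frobenius norm at most $\|W\|_\infty\sum_jh_j$. By Schur's inequality, the eigenvalues of $N$ have $\ell_2$ norm at most $\|W\|_\infty\|H\|_1$. At most $r$ of them are nonzero, so their $\ell_1$ norm is at most $\sqrt r\|W\|_\infty\|H\|_1$.

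Restrict $N$ to the sum of its row and column spaces, which has dimension at most $2r$, and put it in complex Schur form. The diagonal part has just been bounded. The strictly upper triangular part equals that of $N-N^*$.

By dyadic splitting, strict upper triangular truncation is a sum of $\lceil\log_2(2r)\rceil$ maps $A\mapsto\sum_iP_iAP_i'$, where each of the families $(P_i)$ and $(P_i')$ consists of disjoint coordinate projections. Such a map is the average of $(\sum_i\varepsilon_iP_i)A(\sum_i\varepsilon_iP_i')$ over signs $\varepsilon_i$, so it does not increase the nuclear norm. ∎

### D.2 A Surrogate for the Polar Factor

One Newton–Schulz step applied to $l^{-1/2}UX_J$ gives
$$W=l^{-1/2}\,U(I-E/2)X_J .$$
Its nonzero squared singular values are $(1-x/2)^2(1+x)=1-\frac34x^2+\frac14x^3$, where $x$ ranges over the eigenvalues of $E$. Thus $\|W\|_2\le1$.

For fixed $i,j$, the quantity $y_i^\top Ex_j$ is a centered sample mean of the numbers $(y_i^\top x_k)(x_k^\top x_j)$. By the joint incoherence of $L$, these are bounded by $(\mu r)^{3/2}$ and have mean square at most $(\mu r)^2$. Bernstein's inequality and a union bound give $\max_{i,j}|y_i^\top Ex_j|\lesssim\epsilon\sqrt{\mu r}$ with high probability. Therefore
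$$\|W\|_\infty\le2\sqrt{\mu r/(ml)}\le\lambda_0/4. \tag{6}$$

Define $\operatorname{gap}(X)=\|X\|_*-\langle W,X\rangle$. Since $W$ is a contraction with the same row and column spaces as $C$, we have $\operatorname{gap}(X)\ge\|\mathcal P_\perp X\|_*$ for all $X$. Moreover,
$$\langle W,C\rangle=\sqrt{l/n}\,\operatorname{tr}\big(\Sigma(I+E/2-E^2/2)\big),$$
$$\sqrt{l/(2n)}\operatorname{tr}\Sigma\le\|C\|_*\le n^{-1/2}\|\Sigma^{1/2}\|_F\|\Sigma^{1/2}X_J\|_F\le\sqrt{l/n}\,\operatorname{tr}\big(\Sigma(I+E/2)\big).$$
The first-order terms cancel, which leaves
$$\operatorname{gap}(C)\le\zeta\|C\|_*,\qquad\zeta=\operatorname{tr}(\Sigma E^2)/\operatorname{tr}\Sigma\le1/4. \tag{7}$$

### D.3 The Error Bound

Set $\Delta=0$ in (5). Using (6), (7) and $\|\mathcal P_\perp H\|_*=\|\mathcal P_\perp\hat C\|_*\le\operatorname{gap}(\hat C)$, we get
$$\tfrac12\operatorname{gap}(\hat C)+\tfrac{\lambda_0}4\|H\|_1\le\operatorname{gap}(C)\le\zeta\|C\|_* . \tag{8}$$
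Together, (5) and (8) also give $\|\hat C\|_*\le2\|C\|_*$.

Let $X$ be any matrix, and put $G=\operatorname{pol}(X)$. Expanding the squares and using $\|W\|_2\le1$ shows that
$$\|(G-W)|X|^{1/2}\|_F^2\le2\operatorname{gap}(X),\qquad\|(W^\top G-I)|X|^{1/2}\|_F^2\le2\operatorname{gap}(X).$$
By Cauchy–Schwarz, both $X-W|X|$ and $W^\top X-|X|$ have nuclear norm at most $\sqrt{2\operatorname{gap}(X)\|X\|_*}$.

Apply this to $C$ and to $\hat C$. The symmetric matrix $A=|\hat C|-|C|$ then satisfies
$$\|H-WA\|_*+\|W^\top H-A\|_*\lesssim\sqrt\zeta\,\|C\|_* .$$
With $N=W^\top H$, it follows that
$$\|H\|_*\le\|N\|_*+O(\sqrt\zeta\|C\|_*),\qquad\|N-N^\top\|_*\lesssim\sqrt\zeta\|C\|_*.$$
Lemma 10, (6) and (8) now give, with high probability,
$$\operatorname{err}(\lambda_0)\lesssim r\sqrt{\rho\mu/l_{\min}}\;\zeta+\log(2r)\sqrt\zeta .$$
Lemma 7(iii) gives $\mathbb E\zeta\le\mu r/l$. The theorem follows from Jensen's inequality, since the exceptional event contributes only $O(\bar n^{-10})$. ∎

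## Appendix E. Proof of Corollary 4: DFC-RMF

Each block is uniformly distributed, so the events above hold for all blocks with probability $1-O(\bar n^{-9})$. In that case
$$\tfrac1{2t}LL^\top\preceq C_iC_i^\top\preceq\tfrac3{2t}LL^\top\quad\text{for all }i. \tag{9}$$
Let $P$ project onto the column space of $\hat C_1$, so that $(I-P)C_1=(I-P)(C_1-\hat C_1)$. For (i), Thm. 2 and (9) give
$$\|L-\hat L\|_F\le\sqrt{2t}\,\|C_1-\hat C_1\|_F+\Big(\sum_i\|C_i-\hat C_i\|_F^2\Big)^{1/2}\le8(\sqrt2+1)\sqrt{mn}\,\Delta .$$
For (ii), (9) gives $\|C_1\|_*\le\sqrt3\|C_i\|_*$ and
$$\|C_i-P\hat C_i\|_*\le\|C_i-\hat C_i\|_*+\sqrt3\|C_1-\hat C_1\|_*.$$
Now apply Thm. 3 to blocks $1$ and $i$. ∎

## Appendix F. Tools for the Lower Bounds

Both theorems allow failure probability $O(1/r)$, so we may assume that $r$ is large. The notation $o(\cdot)$ refers to $r\to\infty$, uniformly under (A). Write $r=2k$, where $k=4^j$.

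### F.1 Block-Constant Matrices

Block-constant matrices are the standard examples of joint coherence [4]. We use them with a non-diagonal core. Choose $r$ disjoint groups of rows, of sizes $m_a$, and $r$ disjoint groups of columns, of sizes $n_a$. Let $U_0$ and $V_0$ have the normalized indicators of these groups as their columns. For an invertible $K$, set $L=U_0KV_0^\top$. Then
$$\mu_0(L)=\max_a\max\Big\{\frac m{rm_a},\frac n{rn_a}\Big\},\qquad\mu_1(L)^2=\frac{mn}r\max_{a,b}\frac{\operatorname{pol}(K)_{ab}^2}{m_an_b}. \tag{10}$$

Let $N_a$ count the sampled columns in group $a$, and put
$$\bar N_a=ln_a/n,\qquad\eta_a=N_a/\bar N_a-1,\qquad E=\operatorname{diag}(\eta_a),\qquad D=(I+E)^{1/2}=\operatorname{diag}(d_a).$$
Let $V_1$ contain the normalized indicators of the sampled parts of the groups. When all $N_a>0$,
$$C=\sqrt{l/n}\;U_0KDV_1^\top .$$

Our groups will satisfy $1/(\mu r)\le n_a/n\le1/r$. We use two facts about the counts.

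- They are negatively associated [7]. In particular, $\mathbb P(N_a\le u\text{ for all }a\in A)\le\prod_{a\in A}\mathbb P(N_a\le u)$. Functions of distinct counts that are all nondecreasing, or all nonincreasing, have nonpositive covariances and obey Hoeffding's inequality.
- Each count is distributed as a sum of independent Bernoulli variables [18]. Because $l\le n/2$, its variance lies in $[\bar N_a/4,\bar N_a]$. Hence $\mathbb E\eta_a^4\le4/\bar N_a^2$.

Let $\Omega_J$ be the part of $\Omega$ in the block. By the Bernstein and Chernoff inequalities, with probability $1-O(1/r)$,
$$\|E\|_2\lesssim\sqrt{\mu r\log r/l}=o(1),\qquad0.9\le d_a\le1.1,\qquad|\Omega_J|\ge\rho ml/2. \tag{11}$$
We work on this event from now on.

### F.2 Admissible Regularization

When $\Delta=0$, every solution $\hat C$ of (1) has a dual matrix
$$Y\in\partial\|\hat C\|_*\cap\lambda\,\partial\|M_J-\hat C\|_1.$$
This matrix satisfies $\|Y\|_2\le1$ and $\|Y\|_\infty\le\lambda$.

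**Lemma 11.** *If a solution $\hat C$ differs from $M_J$ at every location of $\Omega_J$, then $\lambda\le\lambda_1:=\sqrt{2/(\rho l_{\max})}$.*

*Proof.* We have $|Y_{ij}|=\lambda$ on $\Omega_J$, so $\lambda^2\rho ml/2\le\|Y\|_F^2\le l_{\min}$. ∎

### F.3 Expansions at a Well-Conditioned Matrix

The derivative of the polar factor is classical [9]. We record it with a remainder that does not depend on the dimension.

**Lemma 12.** *Let $P=\sum_\alpha\sigma_\alpha\Pi_\alpha$ be $q\times q$, where the $\Pi_\alpha$ are orthogonal projections summing to $I$ and $\sigma_\alpha\in[1/2,3]$. If $\|B\|_2$ is below a universal constant, then*
$$\operatorname{pol}(P+B)=I+\sum_{\alpha,\beta}\frac{\Pi_\alpha(B-B^\top)\Pi_\beta}{\sigma_\alpha+\sigma_\beta}+R,\qquad\|R\|_2\lesssim\|B\|_2^2,$$
$$\|P+B\|_*=\operatorname{tr}(P+B)+\frac14\sum_{\alpha,\beta}\frac{\|\Pi_\alpha(B-B^\top)\Pi_\beta\|_F^2}{\sigma_\alpha+\sigma_\beta}+O(q\|B\|_2^3).$$

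*Proof.* Write $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$. Express the inverse square root as a Cauchy integral over a fixed contour around $[1/4,9]$ in the right half-plane. The Neumann series gives $\operatorname{pol}(P+B)=I+X+R$, with $X$ linear in $B$ and $R$ as stated.

Orthogonality forces $X^\top=-X$. Symmetry of $\operatorname{pol}(A)^\top A$ forces $PX+XP=B-B^\top$, which determines $X$. For the second formula, integrate $\frac d{ds}\|P+sB\|_*=\langle\operatorname{pol}(P+sB),B\rangle$ over $[0,1]$. ∎

### F.4 Commuting Hadamard Matrices

We use a standard family of bent functions [15]. Let $\mathbb F$ be the field with $2^j$ elements, and index coordinates by $\mathbb F^2$. Let $\Psi$ be the symmetric orthogonal matrix with entries $k^{-1/2}(-1)^{\operatorname{Tr}(xu+yv)}$. For $g\in\mathbb F$ define
$$O_g=\Psi\operatorname{diag}\big((-1)^{\operatorname{Tr}(gxy)}\big)\Psi .$$
These matrices are symmetric and orthogonal, with $O_0=I$ and $O_gO_h=O_{g+h}$.

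Each entry of $O_g$ has the form $k^{-1}\sum_{x,y}(-1)^{\operatorname{Tr}(gxy+xu+yv)}$. If $g\ne0$, the sum over $x$ vanishes unless $y=u/g$. Hence every entry of $O_g$ equals $\pm k^{-1/2}$ when $g\neq0$.

## Appendix G. Proof of Theorem 5: Failure of Exact Recovery

Take
$$Q=\begin{pmatrix}0&O_1\\O_1&0\end{pmatrix},\qquad K=Q+\tfrac12I,\qquad\frac{m_a}m=\frac{n_a}n=\begin{cases}2/(\mu r),&a\le k,\\1/r,&a>k.\end{cases}$$
Since $Q^2=I$, we have $K=QP$ with $P=I+Q/2$, whose eigenvalues are $3/2$ and $1/2$. Thus $\operatorname{pol}(K)=Q$, and (10) gives $\mu_0(L)=\mu/2$ and $\mu_1(L)^2=\mu$.

Apply Lemma 12 with $B=P(D-I)$, noting that $D-I=E/2+O(\|E\|_2^2)$. In spectral norm,
$$\Gamma:=\operatorname{pol}(KD)=Q+\tfrac18(E-QEQ)+O(\|E\|_2^2).$$
For $a\le k$ this reads
$$\Gamma_{aa}=\tfrac18(\eta_a-\bar\eta)+O(\|E\|_2^2),\qquad\bar\eta=\frac1k\sum_{b>k}\eta_b .$$
The variance of $\bar\eta$ is at most $2/l$, so $|\bar\eta|\le\sqrt{r/l}$ with probability at least $1-2/r$.

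We next use Kolmogorov's converse exponential inequality [10, Lem. 8.1]. A sum of independent centered variables bounded by one, with variance $v$, exceeds $x\sqrt v$ with probability at least $e^{-x^2}$, provided that $x$ and $\sqrt v/x$ exceed universal constants. Take $x^2=\frac12\log r$. For each $a\le k$,
$$\mathbb P\Big(\eta_a>\tfrac14\sqrt{\mu r\log r/l}\Big)\ge r^{-1/2}.$$
By negative association, some $a\le k$ satisfies this inequality with probability at least $1-e^{-\sqrt r/2}$. For this $a$, both $\bar\eta$ and $\|E\|_2^2$ are of smaller order, so
$$\Gamma_{aa}\gtrsim\sqrt{\mu r\log r/l}. \tag{12}$$

On the cell $(a,a)$, the entries of $\operatorname{pol}(C)=U_0\Gamma V_1^\top$ equal $\Gamma_{aa}/\sqrt{m_aN_a}$, and $\sqrt{m_aN_a}\asymp\sqrt{ml}/(\mu r)$. This gives the second term in (i). The first term follows from $\mu_1(C)^2\ge\mu_0(C)\ge\mu/2$, since the leverage scores are the squared row and column norms of $\operatorname{pol}(C)$.

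For (ii), suppose that $\hat C=C$ is a solution. Lemma 11 gives $\lambda\le\lambda_1$. The dual matrix lies in $\partial\|C\|_*$, so $U_0^\top YV_1=\Gamma$. Therefore
$$\Gamma_{aa}\le\lambda_1\sqrt{m_aN_a}\lesssim\frac{\sqrt{l_{\min}/\rho}}{\mu r}.$$
With (12), this forces $l\,l_{\min}\gtrsim\rho\mu^3r^3\log r$, which is a contradiction when $c_3$ is small. ∎

## Appendix H. Proof of Theorem 6: Failure of Approximate Recovery

We build a matrix for which the first-order change in the polar factor has only small entries. A sparse perturbation can then lower the objective only at a second-order rate. We exhibit a perturbation whose total gain is so large that any point matching it must be far from the truth.

### H.1 The Matrix

Let $\mathcal G\subset\mathbb F$ be an additive subgroup of order four that contains $1$, and let $\chi_1,\dots,\chi_4$ be its characters. The matrices
$$\Pi_\alpha=\tfrac14\sum_{g\in\mathcal G}\chi_\alpha(g)O_g \tag{13}$$
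are orthogonal projections summing to $I$. Put $Q=O_1=\sum_\alpha s_\alpha\Pi_\alpha$, with the characters ordered so that $(s_\alpha)=(1,1,-1,-1)$. Define
$$P=\sum_\alpha\sigma_\alpha\Pi_\alpha,\qquad(\sigma_\alpha)=(2,\tfrac12,1,1),\qquad K=QP\oplus Q .$$
Take $n_a=8n/(\mu r)$ for all $a$. Take $m_a=m/r$ for $a\le k$ and $m_a=m/(4r)$ for $a>k$. Then $\operatorname{pol}(K)=Q\oplus Q$, and (10) gives $\mu_0(L)=\max(4,\mu/8)$ and $\mu_1(L)^2=\mu$.

All the $\bar N_a$ are equal. Write
$$\nu=\bar N_a^{-1/2}=\sqrt{\mu r/(8l)}\le\log^{-5/2}r.$$

### H.2 Reduction to One $k\times k$ Problem

Suppose first that $\lambda>\lambda_1$. Let $S$ equal $\|C\|_*$ on $\Omega$. By Lemma 11, a solution agrees with $M_J$ at some corrupted location. Hence $\operatorname{err}(\lambda)\ge1$.

For $\lambda\le\lambda_1$, take $S=0$, so that PCP minimizes $\|X\|_*+\lambda\|X-C\|_1$. Consider the linear map that sends $X$ to $U_0U_0^\top XV_1V_1^\top$ and then deletes the two off-diagonal blocks of the direct sum. It fixes $C$ and increases neither norm. It therefore sends a solution to a solution with no larger error.

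It is thus enough to treat solutions of the form $\sqrt{l/n}\,U_0(Z\oplus\tilde Z)V_1^\top$. Write $D=D_1\oplus D_2$, $Z_0=QPD_1$ and $\gamma=\lambda\sqrt{m\bar N_1/r}$. The problem separates, and $Z$ minimizes
$$\Phi(Z)=\|Z\|_*+\gamma\sum_{a,b\le k}d_b\,|(Z-Z_0)_{ab}| .$$
The matrix $\tilde Z$ minimizes the analogous function with $QD_2$ in place of $Z_0$ and $\gamma/2$ in place of $\gamma$. Since $\|KD\|_*\lesssim k$, it suffices to show that one of the two minimizers has nuclear norm error $\gtrsim k$.

If $\gamma<5/(4\sqrt k)$, then $\|\cdot\|_*$ has a subgradient $Y$ at $\tilde Z$ with $\|Y\|_\infty\le1.1\gamma/2<0.7/\sqrt k$. Hence $\operatorname{rank}\tilde Z\le\|Y\|_F^2\le k/2$. All singular values of $QD_2$ are at least $0.9$, so $\|\tilde Z-QD_2\|_*\ge0.45k$, as required.

In the remaining case, the bound $\lambda\le\lambda_1$ and the hypothesis of the theorem give
$$\frac5{4\sqrt k}\le\gamma\le32\sqrt{\frac{l^2l_{\min}}{\rho\mu^3r^4}}\;\nu^2\le32\sqrt{c_4}\,\nu^2. \tag{14}$$

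### H.3 Truncating the Fluctuations

From here on, indices run over $a\le k$. Let $\tau\ge400$ be a constant to be fixed in H.5, and let $\phi$ clip its argument to $[-\tau\nu,\tau\nu]$. Define
$$\xi_a=\phi(\eta_a)-\mathbb E\phi(\eta_a),\qquad\Xi=\operatorname{diag}(\xi_a),\qquad\Lambda=D_1-I.$$
Then $\|\Xi\|_2\le2\tau\nu$. We claim that with probability $1-O(1/r)$,
$$\sum_a\eta_a^2\ge\frac{k\nu^2}8,\qquad\sum_a(\eta_a-\phi(\eta_a))^2\le\frac{5k\nu^2}{\tau^2}, \tag{15}$$
$$\|O_g\Xi O_h\|_\infty\lesssim\tau\nu\sqrt{\log k/k}\quad\text{for all }(g,h)\in\mathcal G^2\setminus\{(0,0)\}. \tag{16}$$
These events do not depend on $\lambda$.

For (15), note that $\mathbb E\eta_a^2\ge\nu^2/4$ and
$$\mathbb E(\eta_a-\phi(\eta_a))^2\le\mathbb E\eta_a^4/(\tau\nu)^2\le4\nu^2/\tau^2.$$
Splitting by the sign of $\eta_a$ writes each sum in (15) as two sums of monotone functions of the counts. Each of these has variance at most $4k\nu^4$, so Chebyshev's inequality applies.

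For (16), the bound is immediate if $g=0$ or $h=0$. Otherwise each entry has the form $k^{-1}\sum_a\pm\xi_a$ with fixed signs. Apply Hoeffding's inequality to each sign class, and take a union bound over the entries.

We also have $|\mathbb E\phi(\eta_a)|\le2\nu/\tau$ and $d_a-1=\eta_a/2+O(\nu^2\log r)$. For large $r$, (15) therefore implies
$$\|\Xi\|_F\ge\sqrt k\,\nu/3,\qquad\|\Lambda-\Xi/2\|_F\le3\sqrt k\,\nu/\tau. \tag{17}$$
Now expand $\|\Pi_1\Xi\Pi_2\|_F^2=\operatorname{tr}(\Xi\,\Pi_1\Xi\Pi_2)$ using (13). The term $(g,h)=(0,0)$ contributes $\|\Xi\|_F^2/16$. The other terms are $o(k\nu^2)$ by (16). Combining this with (17),
$$\|\Pi_1\Lambda\Pi_2\|_F\ge\Big(\frac1{24}-\frac3\tau-o(1)\Big)\sqrt k\,\nu\ge\frac{\sqrt k\,\nu}{30}. \tag{18}$$

### H.4 A Point with Small Objective Value

Compare
$$Z_0=Q(P+P\Lambda)\qquad\text{with}\qquad Z_0+I/2=Q(P+Q/2+P\Lambda).$$
Apply Lemma 12 with $B=P\Lambda$, once at $P$ and once at $P+Q/2$, whose eigenvalues are $(\frac52,1,\frac12,\frac12)$.

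In both expansions the numerators are $(\sigma_\alpha-\sigma_\beta)^2\|\Pi_\alpha\Lambda\Pi_\beta\|_F^2$. The denominators agree when $s_\alpha\ne s_\beta$. Among the pairs with $s_\alpha=s_\beta$, only $\{1,2\}$ has a nonzero numerator, and its denominator grows from $5/2$ to $7/2$. The remainders are $O(k\nu^3\log^{3/2}r)=o(k\nu^2)$. Thus
$$\|Z_0+I/2\|_*-\|Z_0\|_*=\tfrac12\operatorname{tr}Q-\tfrac9{70}\|\Pi_1\Lambda\Pi_2\|_F^2+o(k\nu^2).$$

By (14), $\frac12\operatorname{tr}Q\le\sqrt k/2\le\gamma k$. The $\ell_1$ penalty for the shift $I/2$ is also at most $\gamma k$. So for small $c_4$, (14) and (18) give
$$\min\Phi\le\|Z_0\|_*-\frac{k\nu^2}{7000}+2\gamma k+o(k\nu^2)\le\|Z_0\|_*-10^{-4}k\nu^2. \tag{19}$$

### H.5 No Nearby Point Does as Well

Let $Z'=QP(I+\Xi/2)$ and $G=\operatorname{pol}(Z')$. Lemma 12 gives
$$G=Q+\sum_{\alpha,\beta}s_\alpha w_{\alpha\beta}\Pi_\alpha\Xi\Pi_\beta+R,\qquad w_{\alpha\beta}=\frac{\sigma_\alpha-\sigma_\beta}{2(\sigma_\alpha+\sigma_\beta)},\qquad\|R\|_2\lesssim\tau^2\nu^2 .$$
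Expand the sum using (13). The coefficient of $O_0\Xi O_0=\Xi$ is $\frac1{16}\sum_{\alpha,\beta}s_\alpha w_{\alpha\beta}$.

The spectrum of $P$ was chosen to make this coefficient vanish. Rows 3 and 4 of $w$ each sum to $-\frac16+\frac16=0$. By antisymmetry, rows 1 and 2 together also sum to zero. Every remaining term is covered by (16), so
$$\|G-R\|_\infty\le(1+o(1))/\sqrt k\le0.9\gamma .$$
Consequently, for every $H$,
$$\Phi(Z_0+H)\ge\langle G,Z_0+H\rangle+0.9\gamma\|H\|_1\ge\langle G,Z_0\rangle-\|R\|_2\|H\|_* . \tag{20}$$

It remains to compare $\langle G,Z_0\rangle$ with $\|Z_0\|_*$. The matrix $A=|Z'|$ satisfies $A\succeq I/4$ and $Z'=GA$. Hence
$$\|Z_0\|_*\le\tfrac12\operatorname{tr}A+\tfrac12\operatorname{tr}(Z_0A^{-1}Z_0^\top)=\langle G,Z_0\rangle+\tfrac12\|(Z_0-Z')A^{-1/2}\|_F^2 .$$
Since $Z_0-Z'=QP(\Lambda-\Xi/2)$, (17) bounds the last term by $72k\nu^2/\tau^2$.

Fix $\tau=1200$, so that this bound equals $\frac12 10^{-4}k\nu^2$. If $Z_0+H$ minimizes $\Phi$, then (19) and (20) give
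$$\|R\|_2\|H\|_*\ge\tfrac1210^{-4}k\nu^2 .$$
Because $\|R\|_2\lesssim\nu^2$, we conclude that $\|H\|_*\gtrsim k$. ∎
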